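# Pure Exploration of Convex Programs with Noisy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear and convex programs in $d$ variables whose $n$ constraints are the arms of a stochastic bandit. A pull returns a noisy value of one constraint at one point. The goal is to find, with probability $1-\delta$, a point that is feasible and optimal up to $\varepsilon$. Known methods either take a union bound over the constraints, at a cost of $\ln n$, or make at least $d$ passes over them.

We show that $O((n+\mathrm{poly}(d))\,\varepsilon^{-2}\ln(d/\delta))$ pulls suffice for linear programs, and we prove a lower bound matching the term in $n$. When only the right-hand sides are unknown, the sample complexity is $\Theta(n\varepsilon^{-2}\ln(\min\{n,d\}/\delta))$ for all $n\ge2$ and $d$. For arbitrary convex constraints, the term in $n$ is optimal up to an additive $\ln\ln\varepsilon^{-1}$ in the logarithmic factor. Our main tool evaluates any stable compression rule of size $k$ on noisy inputs with overhead $\ln(k/\delta)$.

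## 1 Introduction

Many learning tasks are optimization problems with few variables and many uncertain constraints. A model may have to be accurate on every subpopulation, or a design safe in every simulated scenario. Each constraint must be sampled separately, and the learner decides where to sample.

The simplest task of this kind is classical.

**Problem 1 (Best-Arm).** Given $n$ bounded distributions, find with probability $1-\delta$ one whose mean is within $\varepsilon$ of the largest.

Estimating every mean takes $\Theta(n\varepsilon^{-2}\ln(n/\delta))$ samples. Median elimination removes the $\ln n$ [EMM02]. If the answer consists of the best $k$ arms [KTAS12], or of a basis of a rank-$k$ matroid [CGL16], the correct factor is $\ln(k/\delta)$. We ask for the correct factor when the answer is a point of $\mathbb R^d$ that must satisfy all the arms at once.

**Definition 1.1 (Noisy-Program).** We know a compact convex set $X\subseteq\mathbb R^d$ and a continuous convex objective $c:X\to[-1,1]$. Arm $i\in[n]$ is an unknown continuous convex function $f_i:X\to[-1,1]$. Pulling it at $x$ returns a fresh sample in $[-1,1]$ with mean $f_i(x)$. The program
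$$\mathsf{OPT}=\min\{c(x): x\in X,\ f_i(x)\le0\ \text{for all } i\}$$
is promised to be feasible. An *$\varepsilon$-solution* is a point $x\in X$ with $c(x)\le\mathsf{OPT}+\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i$. An algorithm must return one with probability at least $1-\delta$. Its *sample complexity* is its worst-case expected number of pulls.

Throughout, $\varepsilon,\delta\in(0,1/2)$. To minimize $\max_i f_i$, add a variable $t\in[-1,1]$ and minimize $t$ subject to $(f_i(x)-t)/2\le0$. An unknown objective is handled in the same way. Three families are of particular interest.

1. **Unknown right-hand sides.** Each $f_i$ is known up to an additive constant. Examples are linear programs with uncertain capacities [ZWLC18] and $\ell_\infty$ regression with noisy responses.
2. **Linear constraints.** Each $f_i$ is an unknown affine function. An example is finding a minimax strategy over $d$ actions against an opponent with $n$ actions, from noisy payoffs [MJR23].
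3. **Expectation constraints.** Here $f_i(x)=\mathbb E_{z\sim D_i}\,\phi_i(x,z)$, and a pull reveals $z$. The known losses $\phi_i(\cdot,z)$ are convex, $O(1)$-Lipschitz and $[-1,1]$-valued, and $X$ has diameter $O(1)$. An example is group distributionally robust learning [HJZ22].

### 1.1 The Optimal Sample Complexity

Existing guarantees for these families contain a factor $\ln(n/\delta)$. This is the case for the ellipsoid method with confidence bounds [ZWLC18], for no-regret dynamics [HJZ22], and for the worst-case bound of [MJR23] on $n\times2$ games. One can avoid the factor by using median elimination as the separation oracle of a cutting-plane method. Each of its roughly $d\ln(1/\varepsilon)$ iterations then costs $n\varepsilon^{-2}$ pulls. We avoid both losses.

**Theorem 1.2 (Main Result).** For each of the three families, Noisy-Program has sample complexity
$$O\big((n+\mathrm{poly}(d))\,\varepsilon^{-2}\ln(d/\delta)\big).$$
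For unknown right-hand sides, it is $O(n\varepsilon^{-2}\ln(\min\{n,d\}/\delta))$.

**Theorem 1.3 (Lower Bound).** Let $n\ge2$, $d\ge1$, $\varepsilon\le1/8$ and $\delta\le1/100$. Every algorithm for Noisy-Program has sample complexity $\Omega(n\varepsilon^{-2}\ln(\min\{n,d\}/\delta))$, even on linear programs in which only the right-hand sides are unknown.

This settles the first family for all $n$ and $d$, and the second whenever $n\ge\mathrm{poly}(d)$. Notice that the logarithm does not involve $\varepsilon$, so it cannot come from discretizing $X$.

### 1.2 Arbitrary Convex Constraints

A general convex function cannot be estimated everywhere with $\mathrm{poly}(d)/\varepsilon^2$ pulls. Almost the same bound holds nevertheless.

**Theorem 1.4.** With no assumption beyond Definition 1.1, the sample complexity is
$$O\big(n\varepsilon^{-2}(\ln(d/\delta)+\ln\ln(2/\varepsilon))\big)+\varepsilon^{-2}\,\mathrm{poly}\big(d,\ln(1/(\varepsilon\delta))\big).$$

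By Theorem 1.3, the term in $n$ is optimal whenever $\varepsilon\ge2^{-\mathrm{poly}(d/\delta)}$.

### 1.3 Stable Rules

Our main tool does not need convexity. Consider a finite set $I$ of *items*. Item $i$ has an unknown value $\theta_i$ in a metric space with metric $\rho_i$. For $\gamma\in(0,1]$ and $\eta\in(0,1/2]$, a procedure $\mathsf{Fit}(i,\gamma,\eta)$ takes at most $m_i\gamma^{-2}\ln(1/\eta)$ fresh samples. With probability at least $1-\eta$, it returns a point within distance $\gamma$ of $\theta_i$.

The following notion is essentially that of a stable compression scheme [BHMZ20].

**Definition 1.5 (Stable Rule).** A *stable rule of size $k$* assigns to every $S\subseteq I$ and all values $h_S=(h_i)_{i\in S}$ an answer $A(h_S)$ and a *basis* $B(h_S)\subseteq S$ of size at most $k$, such that
$$A(h_{S'})=A(h_S)\quad\text{whenever } B(h_S)\subseteq S'\subseteq S.$$

**Theorem 1.6 (Main Result for Stable Rules).** Suppose $1\le k\le|I|=n$ and $m_i=m$ for all $i$. There is an algorithm that takes $O(nm\ln(k/\delta))$ samples in expectation and, with probability at least $1-\delta$, returns $A(\theta')$ for some $\theta'$ with $\rho_i(\theta_i',\theta_i)\le3$ for every $i$.

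For example, take any family of sets of at most $k$ arms. Choosing its heaviest member contained in $S$, with fixed tie-breaking, is a stable rule of size $k$. So $O(n\varepsilon^{-2}\ln(k/\delta))$ samples find a member that is optimal for some $\varepsilon$-perturbation of the means. Chen, Gupta and Li [CGL16] proved this for matroid bases, with a high-probability bound on the number of samples.

### 1.4 Prior and Our Techniques

The solution of a random subset of the constraints violates few of the others. This sampling lemma underlies algorithms for linear programming [Cla95, GW01] and spanning trees [KKT95]. In the bandit setting, [CGL16] combined it with a union bound over only $O(k)$ arms. We use both ideas, but two obstacles arise.

First, many estimates made with failure probability $\delta/d$ are wrong when $n\gg d$, and optimization seeks out those that are too restrictive. Moreover, unlike in a matroid, a constraint that is slack for a random subprogram may be essential for the full program, so it cannot be pruned. We instead audit the current basis with increasing precision and *delete* any constraint whose estimates disagree. We show that this is equivalent to randomly erasing constraints from an accurate program. Rare erasures are unlikely to hit its basis.

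Second, estimating an entire constraint costs $\mathrm{poly}(d)$ times more than evaluating it at a point. We therefore estimate most constraints very coarsely, and only a random sample and a small protected set accurately. Each resulting point violates only $\mathrm{poly}(d)$ constraints, by at most $\mathrm{poly}(d)\varepsilon$. We split a single accurate pass among several such points, protect the constraints that accumulate violation, and average the points. The union bound is needed only over the violated constraints.

### 1.5 Other Related Work

The closest precedent for Theorem 1.6 besides [CGL16] is due to Kenyon and King [KK94]. They evaluate $k$-DNF and $k$-CNF formulas with $O(n\log(k/\delta))$ noisy bit queries. Tests of increasing confidence are standard in noisy computation [FRPU94] and streaming bandits [AW20]. Our rule for protecting a constraint is a cumulative-sum test [Pag54].

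Scenario optimization [CC05] applies the sampling lemma to exactly known convex constraints and satisfies most of them. See [OV25] for a recent noiseless framework built on Clarkson's method. Sublinear algorithms for games and linear classification [GK95, CHW12] sample entries of the constraints and also pay a factor $\log n$. Our lower bound uses a direct-sum construction of the kind found in [KTAS12, BHPQ17].

## 2 Preliminaries

### 2.1 Useful Facts about Stable Rules

**Lemma 2.1.** Fix numbers $b_i$. Given continuous convex functions $h_S$ on $X$, let $A(h_S)$ minimize $(c(x),x_1,\dots,x_d)$ lexicographically over $\{x\in X:h_i(x)\le b_i\ \forall i\in S\}$. Let $A(h_S)=\bot$ if this set is empty. Then $A$ is a stable rule of size $d+1$.

*Proof.* Let $X^-$ consist of the points of $X$ that strictly precede $A(h_S)$ in this order, with $X^-=X$ if $A(h_S)=\bot$. This set is convex because $c$ is convex. No point of $X^-$ satisfies all the constraints in $S$. By Helly's theorem, some $d+1$ or fewer of them already exclude all of $X^-$. Take these as the basis. Any intermediate set $S'$ also excludes $X^-$, and it keeps $A(h_S)$ feasible if $A(h_S)\ne\bot$. ∎

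We include the short proof of the sampling lemma [Cla95, GW01] in the form we need.

**Lemma 2.2.** Fix a stable rule of size $k$ and values $h$ on disjoint sets $Z$ and $Y$. Let $F$ contain each element of $Y$ independently with probability $p$. Call $i\in Y$ *pivotal* if $A(h_{Z\cup F\cup\{i\}})\neq A(h_{Z\cup (F\setminus\{i\})})$. The expected number of pivotal elements is at most $k/p$.

*Proof.* Whether $i$ is pivotal is independent of whether $i\in F$. By stability, every pivotal element of $F$ lies in $B(h_{Z\cup F})$. Hence $p\sum_i\Pr[i\text{ is pivotal}]\le k$. ∎

### 2.2 Uniform Estimation

Let $\kappa$ be a positive integer. The arms are *$\kappa$-estimable* if, for all $i$, $\gamma\in(0,1]$ and $\eta\in(0,1/2]$, we can use at most $\kappa\gamma^{-2}\ln(1/\eta)$ pulls to compute a continuous convex $h$ with $\Pr[\|h-f_i\|_\infty>\gamma]\le\eta$. The next lemma is standard and is proved in Appendix B.

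**Lemma 2.3.** The three families are $\kappa$-estimable with $\kappa=O(1)$, $O(d^3)$ and $O(d)$, respectively.

**Definition 2.4 (Copies).** For $\tau\in(0,1]$, the *$\tau$-copy* of a $\kappa$-estimable arm $i$ is the item with value $f_i$, metric $6\|\cdot\|_\infty/\tau$ and cost $m=36\kappa/\tau^2$. On a set of copies we use the rule of Lemma 2.1, with $b=\tau/2$ for a $\tau$-copy.

**Lemma 2.5.** Suppose $\theta'$ is within distance $3$ of the true value on every copy present. Then $x=A(\theta')$ exists, $c(x)\le\mathsf{OPT}$, and $f_i(x)\le\tau$ whenever the $\tau$-copy of $i$ is present.

*Proof.* The value $h$ given to that copy satisfies $f_i-\tau\le h-\tau/2\le f_i$. The right inequality keeps the true optimum feasible. The left one gives $f_i(x)\le\tau$. ∎

## 3 An Algorithm for Stable Rules

### 3.1 Lazy Auditing

The algorithm always evaluates the rule on its initial estimates. Later estimates are used only to decide whether to delete an item. It takes a parameter $N\ge\max\{|I|,k\}$.

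> **Algorithm 1: LazyAudit$(I,N,\delta)$**
>
> 1. Set $\eta=\delta/(4k)$ and $\eta_\ell=\eta^{2^\ell}$. Let $L\ge0$ be the least integer with $\eta_L\le\delta/(2N)$.
> 2. For each $i$, set $h_i=g_{i,0}\leftarrow\mathsf{Fit}(i,1,\eta)$ and $\ell_i\leftarrow0$. Set $S\leftarrow I$.
> 3. While some $i\in B(h_S)$ has $\ell_i<L$:
>    - Choose such an $i$ minimizing $m_i8^{\ell_i}$. Increment $\ell_i$, and call its new value $\ell$.
>    - Draw $g_{i,\ell}\leftarrow\mathsf{Fit}(i,2^{-\ell},\eta_\ell)$.
>    - If $\rho_i(g_{i,\ell},g_{i,\ell-1})>3\cdot2^{-\ell}$, then audit $(i,\ell)$ *fails* and $i$ is removed from $S$.
> 4. Return $A(h_S)$.

### 3.2 Analysis of the Algorithm

We prove a stronger statement, which gives Theorem 1.6 when $N=n$.

**Theorem 1.6 (general form).** For each item there is a distribution $\nu_i$, supported within distance $3$ of $\theta_i$, that depends only on that item and on $k,N,\delta$. The run of LazyAudit can be coupled with $\theta'\sim\prod_i\nu_i$ so that it returns $A(\theta')$ with probability at least $1-\delta$. The expected number of samples is
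$$O\Big(\Big(\sum_i m_i+\sqrt{kN}\max_i m_i\Big)\ln(k/\delta)\Big).$$

For the analysis, draw the whole table $(g_{i,\ell})_{i\in I,\,0\le\ell\le L}$ in advance. Its entries are independent. Call $g_{i,\ell}$ *accurate* if it is within $2^{-\ell}$ of $\theta_i$. An audit cannot fail when both entries it compares are accurate.

Let $D$ be the set of items with a failing audit in the table, whether or not the algorithm performs that audit. Let
$$U=D\cup\{i:\rho_i(h_i,\theta_i)>3\}.$$

**Lemma 3.1.** The algorithm returns $A(h_{I\setminus D})$.

*Proof.* Only members of $D$ are deleted. Every member of the final basis has passed all $L$ audits. So the final set $S$ satisfies $B(h_S)\subseteq I\setminus D\subseteq S$, and stability applies. ∎

**Lemma 3.2.** We have $\Pr[i\in U]\le2\eta$ for every $i$, and $\Pr[U\ne D]\le\delta/2$.

*Proof.* If $i\in U$, some entry for $i$ is inaccurate. This has probability at most $\sum_\ell\eta_\ell\le2\eta$.

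If $i\notin D$ and $g_{i,L}$ is accurate, then
$$\rho_i(h_i,\theta_i)\le\sum_{\ell=1}^L3\cdot2^{-\ell}+2^{-L}\le3.$$
Hence $\Pr[U\ne D]\le N\eta_L\le\delta/2$. ∎

**Proof of Theorem 1.6.** *Correctness.* Let $\nu_i$ be the law of $h_i$ conditioned on $i\notin U$. Set $\theta_i'=h_i$ if $i\notin U$, and otherwise draw $\theta_i'$ independently from $\nu_i$.

The conditional law of $\theta_i'$ is $\nu_i$ in both cases, and the pairs $(\theta_i',\mathbf 1[i\in U])$ are independent across $i$. Therefore $\theta'\sim\prod_i\nu_i$, and $\theta'$ is independent of $U$. Conditioning on $\theta'$ gives
$$\Pr[U\cap B(\theta')\neq\emptyset]\le2\eta k=\delta/2.$$
So with probability at least $1-\delta$, we have $U=D$ and this set misses $B(\theta')$. In that case
$$A(h_{I\setminus D})=A(\theta'_{I\setminus D})=A(\theta').$$
By Lemma 3.1, this is the output.

*Sample complexity.* Put $\lambda=\ln(1/\eta)$. Step 2 costs at most $\lambda\sum_i m_i$. Audit $(i,\ell)$ costs at most $m_i8^\ell\lambda$, which we call its *price*.

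Split the run into phases, ending a phase at each deletion. The basis is fixed during a phase, and the cheapest pending audit is always chosen. So prices never decrease within a phase. The prices for each basis item grow geometrically. A phase therefore costs at most $2k$ times the price of its last audit.

Every phase but the final one ends with a distinct failing audit. Audit $(i,\ell)$ fails in the table with probability at most $2\eta_{\ell-1}\le2\eta\cdot4^{1-2^{\ell-1}}$. The expected total cost of these phases is thus at most
$$4k\eta\,\lambda\sum_i m_i\sum_{\ell\ge1}8^\ell\,4^{1-2^{\ell-1}}=O\Big(\lambda\sum_i m_i\Big).$$

The final phase costs at most $2k\,8^L\lambda\max_i m_i$. If $L\ge1$, minimality of $L$ gives $\delta/(2N)<\eta\cdot4^{1-2^{L-1}}$, so $2^L\le2+\log_2(N/k)$. Hence $8^L=O(\sqrt{N/k})$, which completes the bound. ∎

**Corollary 3.3.** For $\kappa$-estimable arms, Noisy-Program has sample complexity $O(\kappa n\varepsilon^{-2}\ln(\min\{n,d\}/\delta))$.

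*Proof.* Run LazyAudit on the $\varepsilon$-copies of all arms, with $N=n$ and $k=\min\{n,d+1\}$, and apply Lemma 2.5. When $k=n$, use $S$ itself as the basis. ∎

## 4 An Optimal Algorithm for Noisy-Program

We now remove the factor $\kappa$ from Corollary 3.3.

### 4.1 Rough Solvers

Set $\alpha=\varepsilon/5$ and $\mathrm{Viol}(x)=\{i:f_i(x)>\alpha\}$.

**Definition 4.1.** Let $M\ge2$, and let $T$ be an integer with $1\le T\le\min\{M,2/\alpha\}$. A *$(T,M)$-rough solver* takes a set $V\subseteq[n]$ and returns a point $x\in X$. For every $V$, there must be an event $\mathcal E$, determined by the call and auxiliary randomness, with the following properties.

1. $\Pr[\mathcal E]\ge1-\delta/(2M^3)$.
2. On $\mathcal E$, we have $c(x)\le\mathsf{OPT}+\alpha$, $f_i(x)\le\alpha$ for $i\in V$, and $f_i(x)\le T\alpha$ for all $i$.
3. $\mathbb E\big[|\mathrm{Viol}(x)|\,\mathbf 1_{\mathcal E}\big]\le M$.
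4. The expected number of pulls is $O\big((n/T+M|V|+M)\,\alpha^{-2}\ln(M/\delta)\big)$.

**Lemma 4.2.** For $\kappa$-estimable arms, there is a rough solver with $T=\min\{\kappa,\lceil1/\alpha\rceil\}$ and $M=(d+1)\kappa^3$.

*Proof.* Let $k=d+1$. Form $F$ by including each arm outside $V$ independently with probability $p=\kappa^{-2}$. Take the $\alpha$-copy of each arm in $V\cup F$. If $T\alpha<1$, in which case $T=\kappa$, also take a separate $T\alpha$-copy of every arm.

Run LazyAudit on these copies with $N=2n+k$ and failure probability $\delta/(2M^3)$. Return its answer, or any point of $X$ if the answer is $\bot$.

Let $\mathcal E$ be the event that the answer equals $A(\theta')$ in the coupling of Theorem 1.6. Property 1 is immediate. Property 2 follows from Lemma 2.5, together with $f_i\le1$ when $T\alpha\ge1$.

For Property 3, extend $\theta'$ to the absent $\alpha$-copies by independent draws from their distributions $\nu$. These distributions do not depend on $F$, because $N$ is fixed. So the extended vector is independent of $F$, and we may condition on it.

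Apply Lemma 2.2, with $Y$ the $\alpha$-copies of the arms outside $V$ and $Z$ the other copies. On $\mathcal E$, an arm $i\in\mathrm{Viol}(x)$ lies outside $V\cup F$. The value $h$ of its $\alpha$-copy satisfies $h(x)\ge f_i(x)-\alpha/2>\alpha/2$. Adding that copy would exclude $x$, so it is pivotal. The expectation in Property 3 is thus at most $k/p\le M$.

For Property 4, the costs of the copies satisfy
$$\mathbb E\sum m\le36\alpha^{-2}\Big(\kappa|V|+\frac{2n}{\kappa}\Big),\qquad \sqrt{kN}\max m\le36\alpha^{-2}\Big(\frac N\kappa+k\kappa^3\Big).$$
Since $T\le\kappa\le M$ and $k\le M$, Theorem 1.6 gives the required bound. ∎

### 4.2 Main Algorithm

> **Algorithm 2: ScanAverage**, given a $(T,M)$-rough solver
>
> 1. Set $V_1=\emptyset$ and $q=\lceil2\ln(4M^4/\delta)/(T\alpha^2)\rceil$.
> 2. For $t=1,\dots,T$:
>    - Run the rough solver on $V_t$, with fresh randomness, to obtain $x_t$.
>    - Pull every arm $i$ exactly $q$ times at $x_t$. Let $Y_{t,i}$ be the average.
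>    - Obtain $V_{t+1}$ from $V_t$ by adding every $i$ with $\sum_{u=s}^tY_{u,i}>2T\alpha$ for some $s\le t$.
> 3. Return $\bar x=\frac1T\sum_tx_t$.

### 4.3 Analysis of the Algorithm

Let $\mathcal E_s$ be the success event of the $s$-th call to the solver. Let $\mathcal H_s$ be the history through that call, including $\mathcal E_s$. Call a pair $(i,s)$ *noisy* if
$$\Big|\sum_{u=s}^t\big(Y_{u,i}-f_i(x_u)\big)\Big|>T\alpha\quad\text{for some }t\in[s,T].$$

**Lemma 4.3.** For all $i$ and $s$, $\Pr[(i,s)\text{ is noisy}\mid\mathcal H_s]\le\delta/(2M^3)$.

*Proof.* For fixed $t$, the sum consists of at most $qT$ martingale differences. Each lies in a predictable interval of length $2/q$. By Proposition A.1, it exceeds $T\alpha$ in absolute value with probability at most $2e^{-qT\alpha^2/2}\le\delta/(2M^4)$. There are at most $M$ choices of $t$. ∎

**Lemma 4.4.** ScanAverage returns an $\varepsilon$-solution with probability at least $1-\delta$.

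*Proof.* Some call fails with probability at most $T\delta/(2M^3)\le\delta/2$.

Next, count the noisy pairs $(i,s)$ for which $\mathcal E_s$ holds and $i\in\mathrm{Viol}(x_s)$. The last two conditions are determined by $\mathcal H_s$. By Property 3 and Lemma 4.3, the expected count is at most $TM\cdot\delta/(2M^3)\le\delta/2$. So with probability at least $1-\delta$, all calls succeed and there is no such pair. Assume this.

Fix an arm $i$. If it is never violated, then $f_i(\bar x)\le\alpha$ by convexity. Otherwise, let $s$ be the first round with $i\in\mathrm{Viol}(x_s)$. Then $(i,s)$ is not noisy, and $i\notin V_s$ by Property 2. Let $t\in[s,T]$ be the last round with $i\notin V_t$. We bound $\sum_uf_i(x_u)$ in three parts.

- Since $i\notin V_t$, we have $\sum_{u=s}^{t-1}Y_{u,i}\le2T\alpha$. Hence rounds $s,\dots,t-1$ contribute at most $3T\alpha$.
- Round $t$ contributes at most $T\alpha$, by Property 2.
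- Every other round contributes at most $\alpha$, because it either precedes $s$ or has $i\in V_u$.

By convexity, $f_i(\bar x)\le5\alpha=\varepsilon$. Convexity also gives $c(\bar x)\le\mathsf{OPT}+\alpha$. ∎

**Lemma 4.5.** ScanAverage makes $O((n+M^4)\,\varepsilon^{-2}\ln(M/\delta))$ pulls in expectation.

*Proof.* The scans take $nqT=O(n\alpha^{-2}\ln(M/\delta))$ pulls, since $T\le2/\alpha$.

If an arm is never violated and belongs to no noisy pair, all its interval sums are at most $2T\alpha$. Such an arm is never added. Properties 1 and 3 and Lemma 4.3 therefore give, for every $t$,
$$\mathbb E|V_t|\le T\Big(M+\frac{n\delta}{2M^3}\Big)+\frac{nT\delta}{2M^3}\le M^2+\frac n{M^2}.$$
By Property 4, the $T$ calls cost $O(\alpha^{-2}\ln(M/\delta))$ times
$$T\Big(\frac nT+M^3+\frac nM+M\Big)=O(n+M^4).\qquad∎$$

**Proof of Theorem 1.2.** By Lemmas 2.3 and 4.2, each family has a rough solver with $M=\mathrm{poly}(d)$. Lemmas 4.4 and 4.5 give the first claim. The second is Corollary 3.3 with $\kappa=O(1)$. ∎

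## 5 An Algorithm for Arbitrary Convex Constraints

The parameter $M$ affects the term in $n$ only through its logarithm. So we can afford a wasteful rough solver.

### 5.1 Building Blocks

We use two known results. The first follows by running median elimination and then sampling the selected arm.

**Fact 5.1 ([EMM02]).** For $\gamma\le1$ and $\eta\le1/2$, the largest mean among $s$ distributions on $[-1,1]$ can be estimated within $\gamma$, with probability $1-\eta$, from $O(s\gamma^{-2}\ln(1/\eta))$ samples.

**Fact 5.2 ([BLNR15]).** Let $\mathbb B$ be the Euclidean unit ball. Let $g$ be convex and $\Lambda$-Lipschitz on a known convex body $Y$ with $\frac12\mathbb B\subseteq Y\subseteq d\,\mathbb B$. Suppose we can evaluate a function that is uniformly within $\sigma/\mathrm{poly}(d)$ of $g$, for a suitable fixed polynomial. Then a randomized algorithm with $\mathrm{poly}(d,\ln(2+\Lambda/\sigma))$ evaluations returns, with probability at least $1/2$, a point $x\in Y$ with $g(x)\le\min_Y g+\sigma$.

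We can reduce the failure probability in Fact 5.2 to $2^{-r}$ by running it $r$ times with accuracy $\sigma/2$ and keeping the point with the smallest evaluated value.

### 5.2 The Rough Solver

By passing to the affine hull of $X$ and applying John's theorem, we may assume $\mathbb B\subseteq X\subseteq d\,\mathbb B$. Put $\sigma=\alpha/8$ and $Y=(1-\sigma)X$.

Every convex $f:X\to[-1,1]$ satisfies $f((1-\sigma)x)\le f(x)+2\sigma$. It is also $(2/\sigma)$-Lipschitz on $Y$, because $Y+\sigma\mathbb B\subseteq X$. Fix a $\sigma^2$-net $\mathcal N\subseteq Y$ of size at most $(3d/\sigma^2)^d$. Rounding a point of $Y$ to $\mathcal N$ changes each such function by at most $2\sigma$.

Given $V$, the solver forms $F\subseteq[n]$ by including each arm independently with probability $p$. We choose $p$ and $T$ below. For $v\in[-1,1]$, define
$$G_v(x)=\max\Big\{c(x)-v,\ \max_{i\in V\cup F}f_i(x),\ \frac1T\max_{i\in[n]}f_i(x)\Big\},$$
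omitting the third term when $T\alpha\ge1$. This function is convex and $(2/\sigma)$-Lipschitz on $Y$.

To *test* $v$, use Fact 5.2 to find a $\sigma$-minimizer $x_v$ of $G_v$ on $Y$. Evaluate $G_v$ by Fact 5.1, reusing the answer if a point is queried again. Then estimate $G_v(x_v)$ within $\sigma$, and accept $v$ if the estimate is at most $4\sigma$.

The solver tests $v=1$ and then bisects $[-1,1]$. An accepted midpoint becomes the upper endpoint, and a rejected one becomes the lower endpoint. Once the interval has length at most $\sigma$, the solver takes its upper endpoint $v$ and returns $x_v$ rounded to $\mathcal N$.

**Proof of Theorem 1.4.** Let $P=C_0\,d\ln(1/(\varepsilon\delta))$, where $C_0$ is a large constant. Give every evaluation and every minimization failure probability $e^{-2P}$. Below, the constants in $P^{O(1)}$ do not depend on $C_0$.

*Cost.* There are $P^{O(1)}$ evaluations, each with accuracy $\gamma=\sigma/\mathrm{poly}(d)$. The maximum in the third term of $G_v$ needs only accuracy $T\gamma\le1$. So the solver makes at most
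$$\Gamma\,\alpha^{-2}\big(|V\cup F|+n/T^2\big)$$
pulls, for an integer $\Gamma=P^{O(1)}$ that does not depend on $p$ or $T$. The term $n/T^2$ is present only when $T\alpha<1$.

Choose $T=\min\{\Gamma,\lceil1/\alpha\rceil\}$, $p=\Gamma^{-2}$ and $M=\Gamma^2(\ln|\mathcal N|+2P)=P^{O(1)}$. The expected cost is at most $\alpha^{-2}(\Gamma|V|+2n/\Gamma)$. This gives Property 4.

*Success event.* Let $\mathcal E$ be the event that all evaluations and minimizations succeed, and that $F$ meets $\mathrm{Viol}(y)$ for every $y\in\mathcal N$ with $|\mathrm{Viol}(y)|>M$. The last condition fails with probability at most $|\mathcal N|e^{-pM}=e^{-2P}$. Hence
$$\Pr[\mathcal E^c]\le P^{O(1)}e^{-2P}\le\delta/(2M^3)$$
when $C_0$ is large enough. This gives Property 1.

*Accuracy.* Assume $\mathcal E$. If $v\ge\mathsf{OPT}$, shrinking an optimal point shows that $\min_YG_v\le2\sigma$, so $v$ is accepted. The lower endpoint thus never exceeds $\mathsf{OPT}$, and the final upper endpoint is at most $\mathsf{OPT}+\sigma$.

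Every accepted $v$ has $G_v(x_v)\le5\sigma$. The rounded point $x$ therefore satisfies $c(x)\le\mathsf{OPT}+8\sigma$, and $f_i(x)\le7\sigma$ on $V\cup F$. When $T\alpha<1$, it also satisfies $f_i(x)\le7T\sigma$ for all $i$. This gives Property 2. Finally, $F$ misses $\mathrm{Viol}(x)$, so $|\mathrm{Viol}(x)|\le M$. This gives Property 3.

Since $\ln(M/\delta)=O(\ln(d/\delta)+\ln\ln(2/\varepsilon))$, Lemmas 4.4 and 4.5 complete the proof. ∎

## 6 A Matching Lower Bound

**Proof of Theorem 1.3.** *The instances.* Let $K=\min\{d,\lfloor n/2\rfloor\}$, $r=\lfloor n/(2K)\rfloor$ and $\Delta=2\varepsilon$. Take $X=[-\Delta,\Delta]^d$ and $c=0$.

Form $K$ groups of $2r$ arms. In each group, $r$ arms have sign $s_i=1$ and $r$ have sign $s_i=-1$. Any leftover arms are identically zero. An arm $i$ in group $j$ has
$$f_i(x)=s_ix_j-\Delta\ \text{ if it is ordinary},\qquad f_i(x)=s_ix_j+\Delta\ \text{ if it is planted}.$$
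Pulls return $\pm1$. Independently, each group has no planted arm with probability $1/2$, and otherwise has one, chosen uniformly. Every instance is feasible: set $x_j=-s_i\Delta$ when arm $i$ of group $j$ is planted.

Let $x$ be the algorithm's output. Put $b_j=1$ if $x_j\ge0$, and $b_j=-1$ otherwise. Say that group $j$ *fails* if it has a planted arm of sign $b_j$. That arm has value at least $2\varepsilon$ at $x$.

*Splitting the error among the groups.* Both the prior and the likelihood factor over the groups. So the groups remain independent given the transcript, in which we include the algorithm's coins. Let $e_j$ be the posterior probability that group $j$ fails, and let $Z=\sum_je_j$. Then
$$\delta\ge\mathbb E\Big[1-\prod_j(1-e_j)\Big]\ge\mathbb E[1-e^{-Z}]\ge\tfrac12\,\mathbb E\min\{Z,1\}.$$
The event $\mathcal G=\{Z\le1\}$ depends only on the transcript. It satisfies $\Pr[\mathcal G^c]\le2\delta$ and $\mathbb E[Z\mathbf 1_{\mathcal G}]\le2\delta$.

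For an arm $i$ in group $j$, let $\mathbb P_i$ be the law of the transcript given that group $j$ has no planted arm. Let $\mathbb Q_i$ be its law given that $i$ is planted. Put $\mathcal A_i=\mathcal G\cap\{b_j=s_i\}$. All averages below are over the $2rK$ grouped arms.

Each sign occurs in half of a group, and $\mathbb P_i(\mathcal G^c)\le4\delta$. Also, $\mathbb E[Z\mathbf 1_{\mathcal G}]=\sum_i\mathbb Q_i(\mathcal A_i)/(4r)$. Hence
$$a:=\operatorname{avg}_i\mathbb P_i(\mathcal A_i)\ge0.4,\qquad a':=\operatorname{avg}_i\mathbb Q_i(\mathcal A_i)\le4\delta/K.$$
Data processing, joint convexity of relative entropy, and $\delta\le1/100$ give
$$\operatorname{avg}_i\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)\ge a\ln(1/a')-\ln2\ge0.1\ln(K/\delta).$$

*Counting pulls.* Let $W_i$ be the number of pulls of arm $i$. We may assume that its expectation is finite. All means lie in $[-1/2,1/2]$, and planting shifts a mean by $4\varepsilon$. Conditioning on the other groups, Proposition A.2 and convexity give $\mathrm{KL}(\mathbb P_i\|\mathbb Q_i)\le22\varepsilon^2\,\mathbb E_{\mathbb P_i}W_i$. Since $2rK\ge n/2$, the expected number of pulls under the prior is at least
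$$\frac12\sum_i\mathbb E_{\mathbb P_i}W_i\ge\frac{n\ln(K/\delta)}{880\,\varepsilon^2}.$$
Finally, $K\ge\min\{n,d\}/3$. ∎

## 7 Future Work

We have determined the cost per constraint of solving a linear program from noisy evaluations. Two gaps remain. We have not optimized the additive polynomial in $d$, so the case of unknown coefficients and few constraints is not settled. We also do not know whether the $\ln\ln\varepsilon^{-1}$ term of Theorem 1.4 can be removed. Beyond these, it would be interesting to find algorithms that adapt to the slacks of the constraints, or that use few rounds of sampling.

## A Preliminaries in Probability

**Proposition A.1 (Azuma–Hoeffding).** If each of $s$ martingale differences lies in a predictable interval of length $w$, their sum exceeds $u$ in absolute value with probability at most $2\exp(-2u^2/(sw^2))$.

**Proposition A.2.** Suppose two instances with $\pm1$ outcomes differ only in arm $i$. Suppose the two means of that arm lie in $[-1/2,1/2]$ and differ by at most $u$ at every point. Then the relative entropy between the two transcript laws is at most $\frac43u^2$ times the expected number of pulls of $i$ in the first instance.

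*Proof.* For signs with means $y$ and $z$, relative entropy is at most the $\chi^2$-divergence $(y-z)^2/(1-z^2)$. Sum over the pulls using the chain rule. ∎

## B Missing Proofs

**Proof of Lemma 2.3.** *Unknown right-hand sides.* Pull the arm at one fixed point and apply Hoeffding's inequality.

*Linear constraints.* Work in the affine hull of $X$, and let $v_0,\dots,v_d\in X$ span a simplex of maximum volume. By Cramer's rule, every point of $X$ has barycentric coordinates in $[-1,1]$.

Pull the arm $s$ times at each $v_j$, and let $h$ be the affine interpolant of the averages. If $\xi_j$ is the error at $v_j$, then $\|h-f_i\|_\infty\le\sum_j|\xi_j|$. A union bound over sign patterns and Hoeffding's inequality give
$$\Pr\Big[\sum_j|\xi_j|>\gamma\Big]\le2^{d+1}\exp\Big(-\frac{s\gamma^2}{2(d+1)}\Big).$$
So $(d+1)s=O(d^3\gamma^{-2}\ln(1/\eta))$ pulls suffice.

*Expectation constraints.* Let $h$ be the average of $s$ sampled losses, which is convex. For $u\le1$, the set $X$ has a $u$-net of size $O(1/u)^d$. Since the losses are Lipschitz, symmetrization and Dudley's entropy bound give $\mathbb E\|h-f_i\|_\infty=O(\sqrt{d/s})$. By McDiarmid's inequality, the error exceeds its mean by more than $\sqrt{2\ln(1/\eta)/s}$ with probability at most $\eta$. So $s=O(d\gamma^{-2}\ln(1/\eta))$ suffices. ∎
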